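# The Minimax Regret of Online Learning and Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner-unlearner predicts against $T$ convex costs and must forget up to $k$ of them on request. We determine how its regret depends on the number $Q$ of times it may re-evaluate a past cost. For smooth Lipschitz convex costs, the dimension-free minimax regret is
$$\tilde\Theta\Big(\sqrt T+k+\min\Big\{\sqrt{kT},\ (kT^2/Q)^{1/3}\Big\}\Big).$$
The rate is the same for exact unlearning and for Rényi unlearning with any finite parameter. Thus a learner that never revisits old costs cannot improve on restarting after each deletion, up to logarithmic factors. In contrast, a constant amortized number of gradients per round suffices for exact unlearning with regret $O(\sqrt T+k\log^2T)$.

## 1 Introduction

Hu, Schölkopf and Sanyal [1] introduced online convex optimization with deletion requests. After each request, the learner's predictions must look like those of a learner that never received the deleted cost. There are two simple solutions. Retraining has low regret but revisits the whole history at each request. Restarting revisits nothing but has regret of order $\sqrt{kT}$. The basic question is what can be achieved between the two.

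The *passive* algorithm of [1] adds noise to Online Gradient Descent (OGD), and its regret grows with the dimension. Their *active* algorithm revisits old costs, and needs strong convexity and nearly aligned minimizers. They leave three problems open: regret lower bounds under limited computation, efficient active algorithms without strong convexity, and online learners better suited to deletion.

We answer all three for smooth convex costs in the dimension-free regime. We measure computation in *replays*, which are oracle calls to a cost after its own round.

- **Lower bound.** With $Q$ replays, regret $\tilde\Omega(\min\{\sqrt{kT},(kT^2/Q)^{1/3}\})$ is unavoidable in sufficiently high dimension. This holds for randomized learners with unlimited memory and polynomially many free queries to each new cost.
- **Algorithm.** A binary tree of OGD learners unlearns exactly by recomputing one root-to-leaf path. It needs no strong convexity and no assumption on the deletion schedule.
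- **Minimax rate.** The better of this algorithm and restarting matches our lower bounds for all $T,k,Q$, up to logarithmic factors.

Section 2 states the model and the main theorem. Sections 3 and 4 give the lower bound and the algorithm. Section 5 compares the results with earlier work. Full proofs are in the appendices.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**Online convex optimization.** Let $\mathcal K\subset\mathbb R^d$ be closed and convex, with diameter at most $D$ and projection $\Pi$. Each cost $f_t:\mathbb R^d\to\mathbb R$ is convex and $\beta$-smooth, with $\|\nabla f_t\|\le L$ on $\mathcal K$. The learner outputs $z_t\in\mathcal K$ before it has access to $f_t$, and
$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(z_t)-\min_{z\in\mathcal K}\sum_{t=1}^Tf_t(z).$$
The comparator in [1] changes after each deletion. Appendix C shows that our rate also holds for that comparator when the total cost has quadratic growth.

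**Two standard facts.** A convex $\beta$-smooth function satisfies
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/\beta.\tag{1}$$
If $\alpha>1$ and the Rényi divergence satisfies $D_\alpha(P\|P')\le\varepsilon$, then Hölder's inequality gives, for every event $\mathcal E$,
$$P(\mathcal E)\le\big(e^\varepsilon P'(\mathcal E)\big)^{1-1/\alpha}.\tag{2}$$

### 2.2 Online Learning-Unlearning with a Replay Budget

**Deletions.** An oblivious adversary fixes the costs and at most $k$ requests, with at most one per round. Request $i$ arrives in round $\tau[i]$, after that round's output, and names an index $u[i]\le\tau[i]$.

The $i$-th *reference run* executes the same learner with $f_{u[1]},\dots,f_{u[i]}$ replaced by a symbol $\perp$ that cannot be queried. It is told the request times. Whether it is also told the indices does not affect our results.

**Definition 1** (following [1]). A learner is an $(\alpha,\varepsilon)$-*online learner-unlearner* (OLU) if, on every input and for every $i$, its outputs between request $i$ and the next request (or the end) have $\alpha$-Rényi divergence at most $\varepsilon$ from those of the $i$-th reference run. It is *exact* if $\varepsilon=0$.

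**Replays.** After its output in round $t$, the learner may query any $f_s$ with $s\le t$ at points of $\mathcal K$, receiving the value and gradient. The query is a *replay* if $s<t$. A learner has *budget* $Q$ if, on every input, it makes at most $Q$ replays in expectation and at most $T^c$ queries in total. Here $c\ge3$ is any fixed constant. A learner with budget $0$ is *passive*.

Let $\mathcal K$ be the unit ball and $L=\beta=1$. Let $R_d(T,k,Q)$ be the minimax expected regret of $(\alpha,\varepsilon)$-OLUs with budget $Q$.

**Theorem 1.** *For all $T\ge4$, $1\le k\le T$, $Q\ge0$, $\alpha>1$ and $0\le\varepsilon<\infty$,*
$$\sup_dR_d(T,k,Q)=\tilde\Theta\Big(\sqrt T+k+\min\big\{\sqrt{kT},(kT^2/Q)^{1/3}\big\}\Big).$$
*The hidden factors are powers of $\log T$ and constants depending only on $c$.*

## 3 Limits of Passive and Low-Replay Unlearning

**Theorem 2.** *In the setting of Theorem 1, for all sufficiently large $d$,*
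$$R_d(T,k,Q)=\Omega\Big(\sqrt T+k+\frac{\min\{\sqrt{kT},(kT^2/Q)^{1/3}\}}{\log^{16}T}\Big).$$

The difficulty is that the learner receives fresh costs for free. It could use them to rebuild whatever a deletion destroys.

**Proof sketch.** Each cost is a smoothed maximum of $O(\log T)$ pieces, which we call layers. This follows the chain constructions of Nemirovski and Yudin [2]. Low regret requires information from the last layer, and reaching a new layer requires combining gradients from many rounds.

We add a tiny convex perturbation that marks each gradient with a record of the rounds on which its query depended. The idea is related to fingerprinting [3], but here the marks propagate through adaptive queries. An OLU therefore cannot use a gradient whose query depended on a deleted round.

The differences between layers also carry noise that is constant over blocks of time, with shorter blocks at deeper layers. Without many replays, the learner must reach each layer using a shorter window of recent rounds than it used for the previous one. Random deletions then invalidate deeper queries faster, until too few remain at the last layer. Appendix A gives the proof. $\square$

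## 4 Active Unlearning

Sharding [4] makes deletion cheap, but a learner trained on one shard is inaccurate. We place shard learners at the leaves of a tree, and let each internal node refine its descendants' gradients by occasional corrections. The estimator is of the multilevel Monte Carlo type [5, 6]. As in variance reduction [7], smoothness makes the corrections small.

> **Algorithm 1 (Tree OGD).** The parameters are a step size $\eta$, a depth $J\ge0$ and a rate $q\in(0,1]$. Each node $v$ of a complete binary tree of depth $J$ holds an iterate $x^v$. All start at the same point of $\mathcal K$. In round $t$:
>
> 1. Output the root's iterate.
> 2. Independently draw and store a bit that *keeps* the round with probability $q$, a uniform root-to-leaf path $v_0,\dots,v_J$, and bits $\chi_j\sim\mathrm{Bernoulli}(2^{j-J})$ for $0\le j<J$.
> 3. If the round is kept and $f_t\ne\perp$, write $G_j=\nabla f_t(x^{v_j})$. Simultaneously for $i=0,\dots,J$, set
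> $$\hat g_i=G_J+\sum_{j=i}^{J-1}2^{J-j}\chi_j(G_j-G_{j+1}),\qquad x^{v_i}\leftarrow\Pi\big(x^{v_i}-2^i\eta\,\hat g_i\big).$$
> Evaluate and store $G_j$ only if $j=J$, $\chi_j=1$ or $\chi_{j-1}=1$.
> 4. On a request for $u$, replace $f_u$ by $\perp$ and erase its gradients. If round $u$ was kept, recompute the trajectories of the nodes on its path using the stored draws. Evaluate gradients anew at these nodes, and reuse stored gradients at all others.

### 4.1 Unlearning guarantee

**Theorem 3.** *Algorithm 1 is an exact OLU. In expectation it makes at most $3$ queries per round in Step 3, and at most $\frac32(J+1)2^{-J}q^2T$ queries per deletion.*

*Proof.* A node moves only in rounds whose path contains it, and it uses only gradients at itself and its descendants. If a node is off the path of round $u$, so are its descendants, and its trajectory does not depend on $f_u$. Step 4 therefore produces exactly the state of the reference run with the same draws.

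In a kept round, $G_j$ is evaluated with probability at most $\frac32\,2^{j-J}$. These bounds sum to at most $3$. Two distinct rounds are both kept and share their depth-$j$ node with probability $q^22^{-j}$. Multiplying the two probabilities and summing over rounds and depths gives the deletion cost. $\square$

### 4.2 Regret guarantee

**Theorem 4.** *If $6(J+1)2^J\beta\eta\le1$, then for every deletion schedule,*
$$\mathbb E[\mathrm{Regret}_T]\le\frac{D^2}{2q\eta}+\eta L^2T+4kLD(J+1)^{3/2}.$$

**Proof sketch.** With adversarial costs the nodes need not converge. However, they all take the same gradient step in expectation. By (1), a large gradient difference between a parent and its child pulls them together, and this pays for the variance of the correction. A second potential shows that the effect of one deleted cost on the tree does not grow in expectation. Appendix B gives the proof. $\square$

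**Proof of Theorem 1.** Theorem 2 is the lower bound. For the upper bound, take $q\in[1/T,1]$, $\eta=1/(6\sqrt{qT})$, and the largest $J$ allowed by Theorem 4. Then $J=O(\log T)$ and $2^{-J}<12(J+2)\eta$. Theorems 3 and 4 give
$$\mathbb E[\mathrm{Regret}_T]=O\big(\sqrt{T/q}+k\log^{3/2}T\big),$$
with at most $Ckq^{3/2}\sqrt T\log^2T$ expected queries over all deletions, for an absolute constant $C$.

Choose the largest $q\le1$ for which this count is at most $Q$. The expected regret is
$$O\big(\sqrt T+k\log^{3/2}T+(kT^2\log^2T/Q)^{1/3}\big).\tag{3}$$
If this $q$ is below $1/T$, a constant prediction already satisfies (3).

Alternatively, restart OGD with decreasing step sizes at each request. This is exact and passive, and has regret $O(\sqrt{kT})$ by Cauchy–Schwarz. Both algorithms make at most $T^3$ queries. $\square$

Taking $Q=T$ in (3) and applying the AM–GM inequality gives the following.

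**Corollary 1.** *In every dimension there is an exact OLU that makes at most $4T$ queries in expectation and has expected regret $O(\sqrt T+k\log^2T)$.*

## 5 Discussion and Open Problems

The table compares guarantees for smooth convex costs and worst-case schedules, omitting logarithmic factors.

| Algorithm | Unlearning | Regret | Replays |
|---|---|---|---|
| Noisy OGD [1], with quadratic growth | Rényi | $(1+k^{1.1}\sqrt{d/\varepsilon})\sqrt T+k^2$ | $0$ |
| Restarting | exact | $\sqrt{kT}$ | $0$ |
| Retraining ($J=0$, $q=1$) | exact | $\sqrt T+k$ | $kT$ |
| Tree OGD (Corollary 1) | exact | $\sqrt T+k$ | $T$ |
| Tree OGD | exact | $\sqrt T+k+(kT^2/Q)^{1/3}$ | $Q$ |

Passive and active unlearning are polynomially separated. At $k=\sqrt T$, the best passive regret is $\tilde\Theta(T^{3/4})$, while one replay per round on average gives $\tilde\Theta(\sqrt T)$. For $k\le\sqrt T$, reaching regret $\tilde O(\sqrt T)$ takes only $\tilde O(\sqrt T)$ expected replays per deletion.

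**Related work.** Ullah et al. [8] and Ullah and Arora [9] study exact unlearning in stochastic convex optimization and also count gradient queries. The use of subsampling to reduce expected deletion cost appears in [8]. For smooth losses and $n$ independent samples, [9] attains excess risk $\tilde O(n^{-1/2}+\sqrt d/(n\rho))$ with $\tilde O(\rho n)$ queries per deletion. Its binary tree holds noisy prefix sums, whereas ours holds learners. A hierarchy of shards is used for federated unlearning in [10].

Offline trade-offs for strongly convex losses are studied in [11, 12]. In sequential settings, Stewart [13] considers noise-based quasi-Newton unlearning, and Nguyen-Tang and Arora [14] bound the regret of total-variation-stable reinforcement learning. These results do not give a regret–replay trade-off for adversarial convex costs.

**Limitations and open problems.** The dimension in Theorem 2 is of tower type in $T$. The theorem settles dimension-free guarantees, but the optimal dependence on $d$ remains open. We also count only oracle calls: Algorithm 1 stores $O(T)$ gradients in expectation, and a deletion takes $\tilde O(T)$ expected vector operations and projections. Finally, we do not know the full trade-off for non-smooth costs or adaptive adversaries.

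## A Omitted Proofs for Section 3

We prove each term of Theorem 2 using a separate random input.

For the first term, let $f_t(x)=\pm x_1$ with independent uniform signs. The expected regret is the expected absolute sum of the signs, which is $\Omega(\sqrt T)$.

For the second, let every cost be $\langle a,x\rangle$, with $a$ a uniform unit vector. Delete index $t$ in round $t$ for each $t<k$. For $t\le k$, the reference output in round $t$ is independent of $a$. By (2), $\Pr(|\langle a,z_t\rangle|>1/2)\to0$ as $d\to\infty$. No round has negative regret, so the expected regret is at least $k/3$ for large $d$.

The rest of this appendix proves the third term.

### A.1 The construction

We call queries and outputs *points*, and number them in order of time. There are at most $n=\lceil T^c\rceil+T$ of them. Set
$$\ell=\lceil100\ln n\rceil\ge400,\qquad\gamma=\ell^{-15}\min\big\{\sqrt{k/T},\ (k/(QT))^{1/3}\big\},$$
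$$\theta=\gamma\ell^{-2},\quad b=\gamma\ell^3,\quad\sigma^2=\gamma\ell^{-5},\quad N=\gamma^{-2}\ell^{-18},\quad W=\lceil T/k\rceil,\quad\lambda=12\ell^2W/N.$$
We prove an expected regret of at least $\gamma T/\ell$. We may assume $N\le T$, since otherwise $\gamma T\le\sqrt T$ and the first term suffices.

As $W\le2T/k$, we have $\lambda\le1/2$. The lengths $B_j=\max\{W,\lceil\lambda^jT\rceil\}$ are nonincreasing and satisfy
$$B_0=T,\qquad B_1\le\frac{48\ell^2T^2}{kN},\qquad B_{j+1}\ge\frac{\lambda B_j}2,\qquad2B_{\ell-1}=2W\le N.\tag{4}$$

**Deletions.** In each round $\tau$ divisible by $W$, draw $j$ uniformly from $\{0,\dots,\ell-1\}$, and then an integer $u$ uniformly from $(\tau-3B_j,\tau]$. Request $u$ if it is positive and not yet deleted. There are at most $k$ requests. Let $\mathcal D_t$ be the set of indices deleted before round $t$.

**Layers.** For $1\le i<\ell$, split $[T]$ into consecutive *$i$-blocks* of length $B_i$, the last possibly shorter. Let $C_i(t)$ be the $i$-block containing $t$. Introduce orthonormal *base* vectors $a_j,\xi_t,\xi_{i,C},\zeta_{t,i}$, for $j\in[\ell]$, $t\in[T]$, $1\le i<\ell$ and each $i$-block $C$. Define
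$$g_{t,j}=\xi_t+\gamma a_j+\sum_{i=j}^{\ell-1}\big(b\,\xi_{i,C_i(t)}+\sigma\zeta_{t,i}\big).$$
We call $(t,j)$ a *pair*, with round $t$ and layer $j$.

**Smoothed maximum.** Following [15], let $\mathrm{smax}_\mu(z)=\max_\pi\{\langle\pi,z\rangle-\frac\mu2\|\pi\|^2\}$, where $\pi$ ranges over probability vectors. This function is convex and nondecreasing, commutes with adding a constant, and lies in $[\max z-\mu/2,\max z]$. Its gradient is the maximizing $\pi$, which is $(1/\mu)$-Lipschitz in $z$ and supported on entries within $\mu$ of the maximum. Consequently, the smoothed maximum of $K$ functions that are $G$-Lipschitz and $\beta'$-smooth is $(\beta'+KG^2/\mu)$-smooth.

**Tags.** Put $\Lambda_{-1}=\emptyset$. For $m=0,\dots,n$, let $\Lambda_m$ be the set of *tags of level $m$*,
$$p=(t,j,m,\mathbf s,r),\qquad t\in[T],\quad j\in[\ell],\quad\mathbf s\in\{-1,0,1\}^{\Lambda_{m-1}},\quad r\in[n].$$
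Tags that differ only in $r$ are *copies*. The *parents* of $p$ are the tags in the support of $\mathbf s$. Its *record* $P(p)\subseteq[T]$ is the union of $\{t\}$ and the records of its parents. Write $\Lambda_{t,j,m}$ for the tags beginning with $(t,j,m)$.

Let $\mathbb R^M$ have one coordinate for each base vector and each tag. For a small $\rho>0$, put $\rho_m=\rho^{6^m}$ and define
$$A_p(y)=\rho_m^4y_p+\rho_m^5\sum_{p'\in\Lambda_{m-1}}\big(\mathbf s_{p'}y_{p'}-2\rho_{m-1}^5|\mathbf s_{p'}|\big)-\rho_m^6r,$$
$$F_{t,j}(y)=\langle g_{t,j},y\rangle-j\theta+\sum_{m=0}^n\mathrm{smax}_{\rho_m^7}\big(A_p(y):p\in\Lambda_{t,j,m}\big),$$
$$\phi_t(y)=\mathrm{smax}_{\theta/4}\big(F_{t,j}(y):j\in[\ell]\big),\qquad f_t(x)=\tfrac12\phi_t(U^\top x).$$
Here $U$ is a uniformly random $d\times M$ matrix with orthonormal columns, independent of the deletions. The number $M$ does not depend on $\rho$. We take $\rho$ sufficiently small in terms of $M$ and the parameters above, and then take $d$ sufficiently large.

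**The costs are admissible.** They are convex. The level-$m$ term of $F_{t,j}$ is $2\rho_m^4$-Lipschitz and $4M\rho_m$-smooth, and tends to zero uniformly on the unit ball as $\rho\to0$. Move the common term $\langle\xi_t,y\rangle$ outside the outer maximum. As $\rho\to0$, the smoothness of $\phi_t$ is then at most
$$\frac{4\ell}{\theta}\big(\gamma^2+\ell b^2+\ell\sigma^2\big)+o(1)\le4(\ell^{-12}+\ell^{-5}+\ell^{-1})+o(1)<1.$$
Also $\phi_t$ is $2$-Lipschitz. Hence $f_t$ is $1$-Lipschitz and $1$-smooth.

### A.2 Outputs cannot use gradients that depend on deleted costs

Let $x_i$ be the $i$-th point and $y_i=U^\top x_i$. Let $V_i$ be the span of the gradients $\nabla\phi_t$ at the queries among the first $i$ points. The first lemma is the usual random-rotation argument (see, e.g., [16]).

**Lemma 1.** *Fix the deletion schedule and $\nu\in(0,1)$. In the real run or in any one reference run, with probability at least $1-4nM/(\nu^2(d-2n))$, every $y_i$ is within distance $\nu$ of $V_{i-1}$.*

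*Proof.* Fix the learner's coins. Let $X_{i-1}=UV_{i-1}+\mathrm{span}(e_1,\dots,e_{i-1})$, and choose a unit vector $e_i\perp X_{i-1}$ with $x_i\in X_{i-1}+\mathbb Re_i$. Let the history consist of the earlier $y$'s and oracle answers. It determines $X_{i-1}$, $x_i$ and $e_i$.

Given the history, the law of $U$ is invariant under left multiplication by orthogonal maps that fix $X_{i-1}$ pointwise. This follows by induction. The maps that also fix $e_i$ leave $y_i$ unchanged, so conditioning on $y_i$ preserves invariance under them. Conditioning next on $U\nabla\phi_t(y_i)$ preserves invariance under those that fix this vector too.

Since $\dim X_{i-1}\le2n$, it follows that $\mathbb E\|U^\top e_i\|^2\le M/(d-2n)$. By Markov's inequality, $\sum_i\|U^\top e_i\|^2\le\nu^2/4$ with the stated probability.

On this event, write $x_i=Uv+e$ with $v\in V_{i-1}$ and $e\in\mathrm{span}(e_1,\dots,e_i)$. Then $\|U^\top e\|\le\nu\|e\|/2$, and $1\ge\|(I-UU^\top)e\|\ge\|e\|/2$. Hence $\|y_i-v\|=\|U^\top e\|\le\nu$. $\square$

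Take $\nu=\rho_n^6$, and call the conclusion of Lemma 1 the *span event*.

Every gradient has the form
$$\nabla\phi_t(y)=\sum_j\pi_j\Big(g_{t,j}+\sum_m\sum_{p\in\Lambda_{t,j,m}}\pi_p\nabla A_p\Big),$$
where $(\pi_j)_j$ and each $(\pi_p)_{p\in\Lambda_{t,j,m}}$ are probability vectors. The query *exposes* $(t,j)$ if $\pi_j>0$. It *reveals* $p\in\Lambda_{t,j,m}$ if also $\pi_p>0$.

For a point $y=y_i$, let $v$ be its projection onto $V_{i-1}$. Expand $v$ in the earlier gradients with least-norm coefficients. This gives
$$v=\sum_{t,j}\tilde w_{t,j}g_{t,j}+\sum_pw_p\nabla A_p,\qquad\sum_{p\in\Lambda_{t,j,m}}w_p=\tilde w_{t,j}\quad\text{for all }t,j,m.\tag{5}$$
Only pairs exposed earlier and tags revealed earlier have nonzero coefficients.

The *support* of the point is the set of pairs with $|\tilde w_{t,j}|\ge4M\rho$. Let $w_{t,j}$ equal $\tilde w_{t,j}$ on the support and zero elsewhere, and put $\bar y=\sum w_{t,j}g_{t,j}$. On the span event, the base part of $y$ is within $\nu+8T\ell M\rho$ of $\bar y$. So for small $\rho$,
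$$\|\bar y\|\le2,\qquad\big|F_{t,j}(y)-\langle g_{t,j},\bar y\rangle+j\theta\big|\le\theta/8.\tag{6}$$

Call a level-$m$ tag $p$ *heavy* at $y$ if $|y_p|\ge3\rho_m^5$.

**Lemma 2.** *On the span event, the following hold at every point $y$.*

*(a) A level-$m$ tag $p$ not revealed earlier has $|y_p|\le\rho_m^5$.*

*(b) For every pair $(t,j)$ in the support and every $m$, some tag of $\Lambda_{t,j,m}$ is heavy.*

*(c) If the point is the first query to reveal a level-$m$ tag $p$, then all parents of $p$ were revealed earlier, and they include every heavy tag of level $m-1$.*

*Proof.* Let $p$ have level $m$. By (5),
$$|v_p-\rho_m^4w_p|\le\rho_{m+1}^5\sum_{p'\in\Lambda_{m+1}}|w_{p'}|,$$
where the right side is zero for $m=n$. Since $\|v\|\le1$, downward induction on $m$ gives $|w_p|\le2\rho_m^{-4}$. Therefore
$$|y_p-\rho_m^4w_p|\le\nu+2M\rho_m^6\le\rho_m^5.$$
This proves (a). For (b), identity (5) gives a tag with $|w_p|\ge4\rho\ge4\rho_m$, and such a tag is heavy.

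For (c), consider two copies, neither revealed earlier. By (a), their values $A_p(y)$ differ by at least $\rho_m^6-2\rho_m^9>\rho_m^7$. So a query reveals at most one new copy of each tag, and before every point each tag still has an unrevealed copy.

Suppose $p$ violates (c). Change one entry of its $\mathbf s$: set the entry of an unrevealed parent to zero, or set the entry of an omitted heavy tag $p'$ to $\mathrm{sign}(y_{p'})$. The middle term of $A_p(y)$ rises by at least $\rho_m^5\rho_{m-1}^5\ge\rho_m^6/\rho$. Take an unrevealed copy of the modified tag. The other two terms fall by at most $n\rho_m^6+2\rho_m^9$. For small $\rho$, this copy exceeds $A_p(y)$ by more than $\rho_m^7$, so $\pi_p=0$, a contradiction. $\square$

For $\mathcal D\subseteq[T]$, define *$\mathcal D$-clean* points recursively. A point is $\mathcal D$-clean if every pair in its support was exposed by an earlier $\mathcal D$-clean query and, when the point is a query to $f_t$, we have $t\notin\mathcal D$. In particular, no round in the support of a $\mathcal D$-clean point lies in $\mathcal D$.

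**Lemma 3.** *With probability $1-o(1)$ as $d\to\infty$, uniformly over the learners considered, the span event holds and every output $z_t$ is $\mathcal D_t$-clean.*

*Proof.* Consider the reference run for $\mathcal D_t$, on its span event. It cannot query the costs in $\mathcal D_t$. By Lemma 2(c) and induction, every tag it reveals has a record disjoint from $\mathcal D_t$. By Lemma 2(a), so does every tag that is heavy at its output in round $t$.

Given $U$ and the schedule, having a heavy tag whose record meets $\mathcal D_t$ is an event determined by $z_t$. Apply (2), average using Jensen's inequality, and sum over $t$. With probability $1-o(1)$, none of these events occurs in the real run, and its span event holds. Assume this from now on.

We claim that if point $i$ first reveals a tag $p$ of level $m\ge i$ with $P(p)\cap\mathcal D_t=\emptyset$, then point $i$ is $\mathcal D_t$-clean. We use induction on $i$. The index of the queried cost lies in $P(p)$, so it is not in $\mathcal D_t$. By Lemma 2(b,c), each pair in the support of point $i$ has a level-$(m-1)$ tag that is a parent of $p$. This parent's record is contained in $P(p)$, and it was first revealed by a point $i'\le i-1\le m-1$. Point $i'$ exposes the pair and is clean by induction. This proves the claim.

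Finally, each pair in the support of $z_t$ has a heavy tag of level $n$. Its record avoids $\mathcal D_t$, so the claim applies to the earlier query that first revealed it. $\square$

### A.3 Clean queries with large support are short-lived

**Lemma 4.** *With probability at least $1-1/\ell$, the following holds for every query and every $0\le j\le\ell-2$. If the query is made in a round $s\le T-B_{j+1}$ and its support contains more than $N$ distinct rounds of $(s-2B_j,s]$, then one of these rounds is deleted by the end of round $s+B_{j+1}$.*

*Proof.* The support is determined when the query is made. The next $B_{j+1}$ rounds contain at least $B_{j+1}/(2W)$ fresh independent draws. Each hits one of the given rounds with probability at least $N/(3\ell B_j)$. By (4), all of them miss with probability at most $\exp(-\lambda N/(12\ell W))=e^{-\ell}$. A union bound gives $n\ell e^{-\ell}\le1/\ell$. $\square$

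Call round $t$ *busy* if more than $\sigma^2N$ replays are made in rounds $[t-B_1,t)$. By (4), the expected number of busy rounds is at most
$$\frac{QB_1}{\sigma^2N}\le\frac{48\ell^{43}\gamma^3QT^2}{k}\le\frac T\ell.\tag{7}$$

**Lemma 5.** *On the events of Lemmas 3 and 4, the output of any round $t^*$ that is not busy satisfies $\gamma|\langle a_\ell,\bar y\rangle|\le\theta/8$.*

*Proof.* We consider only points up to this output, and "clean" means $\mathcal D_{t^*}$-clean. All their weights $w_{t,j}$ vanish for $t\ge t^*$. Put $I_j=[t^*-B_j,t^*)$ and $Z_j=[t^*-2B_j,t^*)$. Let $E$ be the set of indices of the costs replayed during $I_1$, so $|E|\le\sigma^2N$.

*Step 1: constraints on every point.* Write $S_{t,i}=\sum_{j\le i}w_{t,j}$. The coordinates of $\bar y$ along $\xi_t$, $\zeta_{t,i}$, $\xi_{i,C}$ and $a_j$ are, respectively,
$$S_{t,\ell},\qquad\sigma S_{t,i},\qquad b\sum_{t\in C}S_{t,i},\qquad\gamma\sum_tw_{t,j}.$$
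Since $\|\bar y\|\le2$, Cauchy–Schwarz gives
$$\sum_{t\in Z}|S_{t,\ell}|\le2\sqrt N,\qquad\sum_{t\in E}|S_{t,i}|\le2\sqrt N,\qquad\Big|\sum_{t\in C}S_{t,i}\Big|\le\frac2b.\tag{8}$$
The first bound holds for any set $Z$ containing at most $N$ support rounds. The second holds for all $i\le\ell$, and the third for every $i$-block $C$.

A query exposing $(s,i+1)$, with $i\ge1$, has $F_{s,i+1}\ge F_{s,i}-\theta/4$. By (6), it therefore satisfies
$$\gamma\langle a_{i+1}-a_i,\bar y\rangle-b^2\sum_{t\in C_i(s)}S_{t,i}-\sigma^2S_{s,i}\ge\theta/2.\tag{9}$$

*Step 2: points with little recent information.* For $1\le j<\ell$, call a point *$j$-limited* if it has at most $N$ support rounds in $Z_j$, and every support pair $(t,i)$ with $t\notin E$ and $i>j$ has $i=j+1$ and $t\in I_j$. We show that such a point satisfies, for all $i>j$,
$$\sum_{t\in Z_j}|S_{t,i}|\le4\sqrt N,\qquad\gamma|\langle a_i,\bar y\rangle|\le\gamma^2\Big(\frac4b+8\sqrt N\Big)\le\frac\theta8.\tag{10}$$
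For $t\notin E$ we have $S_{t,i}=S_{t,\ell}$, so the first bound follows from (8).

By (8) we also have $\sum_{t\in E}|w_{t,i}|\le4\sqrt N$. This gives the second bound when $i>j+1$. For $i=j+1$, let $C$ be the union of the at most two $j$-blocks meeting $I_j$. Its rounds before $t^*$ lie in $Z_j$, and
$$\sum_tw_{t,j+1}=\sum_{t\in C}S_{t,j+1}-\sum_{t\in C}S_{t,j}+\sum_{t\in E\setminus C}w_{t,j+1}.$$
The three sums have absolute values at most $4\sqrt N$, $4/b$ and $4\sqrt N$. This proves (10).

*Step 3: induction over layers.* We prove the following for $j=1,\dots,\ell-1$.

$(H_j)$ *If a clean query exposes $(t,i)$ with $i>j$, then $t\in E\cup I_j$.*

For $(H_1)$, take the earliest clean query exposing a layer above $1$, if there is one. Its support lies in layer $1$, so $S_{t,i}=S_{t,\ell}$ for all $t$ and $i$. If it had at most $N$ support rounds, the left side of (9) would be at most $2(\gamma^2+b^2)\sqrt N+2\sigma^2<\theta/2$. So it has more than $N$.

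None of these rounds is in $\mathcal D_{t^*}$, so Lemma 4 with $j=0$ shows that the query was made during $I_1$. Hence every clean query exposing a layer above $1$ was made during $I_1$. If such a query is to $f_t$ with $t\notin E$, it is not a replay, so it was made in round $t$. This proves $(H_1)$.

Now assume $(H_j)$ with $j\le\ell-2$. Take the earliest clean query exposing a pair $(s,i+1)$ with $s\notin E$ and $i>j$, if there is one. It was made in round $s$, and $s\in I_j$.

Suppose it has at most $N$ support rounds in $Z_j$. By $(H_j)$ and its minimality, it is $j$-limited. The rounds of $C_i(s)$ before $t^*$ lie in $Z_j$, and $|S_{s,i}|=|S_{s,\ell}|\le2$. By (10), the left side of (9) is at most
$$\theta/4+4b^2\sqrt N+2\sigma^2=\theta\big(1/4+4/\ell+2/\ell^3\big)<\theta/2,$$
a contradiction.

So the query has more than $N$ support rounds in $Z_j$, all of which lie in $(s-2B_j,s]$. As it is clean, Lemma 4 forces $s\in I_{j+1}$. Any later clean query exposing a layer above $j+1$ of a cost $f_t$ with $t\notin E$ is made in round $t\ge s$. This proves $(H_{j+1})$.

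*Step 4: the output.* The output is clean, and $|Z_{\ell-1}|\le N$ by (4). By $(H_{\ell-1})$ it is $(\ell-1)$-limited, so (10) applies with $i=\ell$. $\square$

### A.4 Proof of Theorem 2

Let $y^*=-\ell^{-1/2}\sum_ja_j$. The comparator $Uy^*$ is a unit vector, and for small $\rho$ we have $\phi_t(y^*)\le-\gamma/\sqrt\ell$ for all $t$.

Consider the output $y=U^\top z_t$ on the span event. No pair of round $t$ has been exposed yet, so $\langle\xi_t,\bar y\rangle=0$. Since $g_{t,\ell}=\xi_t+\gamma a_\ell$, (6) gives
$$\phi_t(y)\ge F_{t,\ell}(y)-\theta/8\ge\gamma\langle a_\ell,\bar y\rangle-(\ell+1/4)\theta.$$
This is at least $-2\gamma/\ell$ when Lemma 5 applies, and at least $-2\gamma/\ell-2\gamma$ otherwise.

By Lemma 3, Lemma 4 and (7), the expected number of rounds in which Lemma 5 does not apply is at most $2T/\ell+o(1)$. The costs are bounded on $\mathcal K$, so failure of the span event contributes $o(1)$. Therefore
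$$2\,\mathbb E[\mathrm{Regret}_T]\ge\gamma T\Big(\frac1{\sqrt\ell}-\frac6\ell\Big)-o(1)\ge\frac{2\gamma T}\ell$$
for large $d$. Some fixed input thus has expected regret at least
$$\gamma T/\ell=\ell^{-16}\min\{\sqrt{kT},(kT^2/Q)^{1/3}\}.\qquad\square$$

## B Omitted Proofs for Section 4

Throughout, assume $6(J+1)2^J\beta\eta\le1$. Fix a comparator $z\in\mathcal K$. For tree states $x$ and $x'$, define:

- $\Psi_j(x)$, the average of $\|x^v-x^{v'}\|^2$ over edges $(v,v')$ from depth $j$ to depth $j+1$;
- $\Phi_j(x,x')$, the average of $\|x^v-x'^v\|^2$ over nodes $v$ of depth $j$.

Put
$$\Psi=\sum_{j<J}2^{-j}\Psi_j,\qquad\Phi=\sum_{j\le J}2^{-j}\Phi_j,\qquad\Gamma(x)=\|x^{\rm root}-z\|^2+\frac{\Psi(x)}{6(J+1)}.$$
Write $x_+$ for the state after one kept round with cost $f$. In the next two lemmas, expectations are over that round's path and bits.

**Lemma 6.** $\mathbb E\,\Gamma(x_+)\le\Gamma(x)-2\eta\big(f(x^{\rm root})-f(z)\big)+2\eta^2L^2.$

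*Proof.* Let $c_j=\mathbb E\|G_j-G_{j+1}\|^2$ and $V=L^2+\sum_{j<J}2^{J-j}c_j$. Given the path, $\hat g_i$ has mean $G_i$. The bits are independent, so $\mathbb E\|\hat g_i\|^2\le V$.

For a node $v$ of depth $j$, let $\Delta^v=2^j\eta\,\hat g_j\mathbf 1\{v=v_j\}$, so that $x^v_+=\Pi(x^v-\Delta^v)$. Then $\mathbb E\Delta^v=\eta\nabla f(x^v)$, and the average of $\mathbb E\|\Delta^v\|^2$ over depth $j$ is at most $2^j\eta^2V$.

Apply non-expansiveness of $\Pi$, inequality (1), and $\|\Delta^v-\Delta^{v'}\|^2\le2\|\Delta^v\|^2+2\|\Delta^{v'}\|^2$ to each edge. Averaging gives
$$\mathbb E\Psi_j(x_+)\le\Psi_j(x)-\frac{2\eta}\beta c_j+6\cdot2^j\eta^2V.$$
Sum with weights $2^{-j}$ and use $2^{-J}/\beta\ge6(J+1)\eta$:
$$\mathbb E\Psi(x_+)-\Psi(x)\le-\frac{2\eta}{\beta}2^{-J}(V-L^2)+6J\eta^2V\le6(J+1)\eta^2(2L^2-V).$$
At the root, convexity gives
$$\mathbb E\|x_+^{\rm root}-z\|^2\le\|x^{\rm root}-z\|^2-2\eta\big(f(x^{\rm root})-f(z)\big)+\eta^2V.$$
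The terms in $V$ cancel when these two bounds are combined in $\Gamma$. $\square$

**Lemma 7.** *If two states are updated with the same cost, path and bits, then $\mathbb E\sqrt{\Phi(x_+,x'_+)}\le\sqrt{\Phi(x,x')}$. Moreover,*
$$\mathbb E\sqrt{\Phi(x_+,x)}\le2\eta L(J+1)^{3/2},\qquad|\Gamma(x)-\Gamma(x')|\le4D\sqrt{\Phi(x,x')}.$$

*Proof.* Use primes for quantities computed from $x'$. Let $h_j=\mathbb E\|G_j-G'_j\|^2$ and $H=\sum_j2^{-j}h_j$. As in Lemma 6,
$$\mathbb E\|\hat g_i-\hat g'_i\|^2\le h_i+\sum_{j<J}2^{J-j}(2h_j+2h_{j+1})\le7\cdot2^JH.$$
A node of depth $i$ has weight $4^{-i}$ in $\Phi$ and step size $2^i\eta$. Non-expansiveness and (1) therefore give
$$\mathbb E\Phi(x_+,x'_+)-\Phi(x,x')\le-\frac{2\eta}\beta H+7(J+1)2^J\eta^2H\le0.$$
Jensen's inequality proves the first claim.

For the second, $\Phi(x_+,x)\le\eta^2\sum_i\|\hat g_i\|^2$. Every $\|\hat g_i\|$ is at most $L+2L\sum_{j<J}2^{J-j}\chi_j$, whose mean is $(2J+1)L$.

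For the third, all distances are at most $D$, so $|\Psi_j(x)-\Psi_j(x')|\le2D(\sqrt{\Phi_j}+\sqrt{\Phi_{j+1}})$. By Cauchy–Schwarz,
$$|\Psi(x)-\Psi(x')|\le6D\sum_j2^{-j}\sqrt{\Phi_j}\le6\sqrt2\,D\sqrt\Phi.$$
The root term of $\Gamma$ changes by at most $2D\sqrt\Phi$. The total change is at most $(2+\sqrt2)D\sqrt\Phi$. $\square$

**Proof of Theorem 4.** Condition on the set $\mathcal S$ of kept rounds. Let $x_t^{(i)}$ be the state before round $t$ in the run that has the first $i$ deleted costs replaced by $\perp$ and receives no requests. All these runs share the same draws. By the proof of Theorem 3, $z_t$ is the root of $x_t^{(i)}$, where $i$ is the number of requests before round $t$.

Runs $i-1$ and $i$ coincide if $u[i]\notin\mathcal S$. Otherwise they agree until round $u[i]$, in which only one of them moves, and afterwards they receive the same costs. By Lemma 7,
$$\mathbb E\Big[\Gamma\big(x^{(i)}_{\tau[i]+1}\big)-\Gamma\big(x^{(i-1)}_{\tau[i]+1}\big)\Big]\le8\eta LD(J+1)^{3/2}\,\mathbf 1\{u[i]\in\mathcal S\}.$$

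Sum Lemma 6 over the kept rounds and add these jumps. Since $\Gamma$ is nonnegative and initially at most $D^2$,
$$\mathbb E\Big[\sum_{t\in\mathcal S}\big(f_t(z_t)-f_t(z)\big)\,\Big|\,\mathcal S\Big]\le\frac{D^2}{2\eta}+\eta L^2|\mathcal S|+4LD(J+1)^{3/2}\,\big|\{i:u[i]\in\mathcal S\}\big|.$$
The event $t\in\mathcal S$ has probability $q$ and is independent of $z_t$. Take expectations over $\mathcal S$, divide by $q$, and let $z$ minimize the total cost. $\square$

## C The Changing Comparator

In [1], rounds between requests $i$ and $i+1$ are compared with $z_i^*$, a minimizer of $F=\sum_tf_t$ after the first $i$ deleted costs are removed. Suppose $F$ has quadratic growth around its minimizer $z^*$:
$$F(z)-F(z^*)\ge\tfrac{\kappa T}2\|z-z^*\|^2\qquad\text{for all }z\in\mathcal K.$$
As in [1], optimality of $z_i^*$ gives $F(z_i^*)-F(z^*)\le kL\|z_i^*-z^*\|$. Hence $\|z_i^*-z^*\|\le2kL/(\kappa T)$, and the two notions of regret differ by at most $2kL^2/\kappa$.

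Theorem 1 therefore also holds for the changing comparator on inputs with $\kappa=1/4$. The upper bound is immediate.

For the lower bound, play a hard input for $\lfloor T/2\rfloor$ rounds, and let $x^*$ minimize its total cost. Fill the remaining rounds with $\frac14\|x-x^*\|^2$. This ensures $\kappa\ge1/4$ and cannot reduce the standard regret, so Theorem 2 carries over with a loss of $O(k)$. That loss is absorbed by the separate $k/3$ bound of Appendix A, whose input has $\kappa=1$ and $z_i^*=-a$ for every $i$.
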